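\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\top}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\op}{o_{\rm p}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf A Short Proof of the Bernstein--von Mises Theorem for Bayesian Penalized Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Chang, Tang and Zhu (2025) states that the posterior based on penalized empirical likelihood is asymptotically Gaussian in total variation, even with exponentially many moment conditions. We give a short, self-contained proof under weaker hypotheses. A single Taylor expansion at the saddle point yields both the quadratic shape of the log-likelihood and its linear decay away from the mode, and the Lagrange multiplier is never differentiated. We also observe that the original hypotheses, taken literally, cannot all hold. Our proof does not exploit this, and we verify our weaker hypotheses in an example with more moment conditions than observations.
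\end{abstract}

\noindent{\sl Key words}: Bernstein--von Mises theorem, Convex duality, Estimating equations, Penalized empirical likelihood.

\section{Introduction}

Empirical likelihood (EL) \citep{Owen2001} turns a set of estimating equations into a likelihood without a parametric model for the data \citep{QL1994}. It breaks down when the equations outnumber the observations. \citet{Shi2016} addresses this by relaxing the moment constraints to inequalities. \citet{CTW2018} instead penalize the Lagrange multiplier, so that only a few equations are active at a given parameter value.

Bayesian inference with EL goes back to \citet{Lazar2003}. For a fixed number of equations, Gaussian limits for the posterior of EL and its variants appear in \citet{YH2012}, \citet{ZG2016}, \citet{CSS2018} and \citet{Sueishi2024}. \citet{CTZ2025}, hereafter CTZ, combine a prior with penalized EL (PEL). Their Theorem 2 is a Bernstein--von Mises theorem that allows exponentially many equations. We know of no proof of it other than theirs. All our references to CTZ use the numbering of the arXiv version.

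The difficulty is that the PEL criterion need not be convex, and its curvature changes with the set of active equations. General results do not remove this difficulty: \citet{Miller2021} asks for a quadratic approximation on a fixed neighborhood, and \citet{Brunel2026} asks for log-concavity. CTZ construct the multiplier on a succession of restricted sets, differentiate it by the implicit function theorem, and estimate the Hessian of the profiled criterion. They then treat two outer regions, each under an additional condition. The argument takes two propositions and eight lemmas, and reuses the proofs of two more.

Our proof rests on two observations. (i) Concavity bounds both the support and the size of the multiplier in terms of the minimum value of the criterion. (ii) Before profiling, the criterion is a smooth function minus a convex penalty, so it can be expanded once, jointly in the multiplier and the parameter. Maximizing this expansion gives the quadratic approximation on a small ellipsoid. Freezing the multiplier at its value on the boundary of the ellipsoid, the same expansion gives linear growth outside. As a result, Conditions 3, 4, 5(b) and half of 5(c) of CTZ are not needed, nor are most of their rate restrictions.

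One caveat concerns the statement itself. With exactly unbiased equations and a tuning parameter as large as CTZ require, no equation is active at the PEL estimator (Proposition \ref{pro.zero}). This contradicts their Condition 5(c), so their theorem is, literally, vacuously true. That argument says nothing about why a PEL posterior should be Gaussian. We therefore prove a theorem that contains theirs, allows slightly biased equations, and has hypotheses that can be met.

Several tools are borrowed. Expanding jointly in the multiplier and the parameter is classical for unpenalized EL \citep{QL1994}. Lower bounds from a one-coordinate multiplier appear in \citet{CTW2013} and in CTZ. Solving on a candidate support and then checking optimality is the primal--dual witness method of \citet{Wainwright2009}, a version of which CTZ also use. The final integration is the usual dominated convergence argument, as in \citet{Miller2021}. Our frozen multiplier plays the role that convexity along rays plays in \citet{Brunel2026}.

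Section \ref{sec.method} recalls the method, Section \ref{sec.theory} states the results, and Section \ref{sec.dis} comments on their scope. The example and all proofs are in the supplementary material that follows the references.

{\it Notation.} Put $[q]=\{1,\ldots,q\}$, and let $\E_n$ denote the average over $i\in[n]$. The usual vector norms are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$; for a matrix, $|\cdot|_\infty$ is the largest absolute entry. For positive definite $A$, put $|a|_A=(a^\T Aa)^{1/2}$. The $j$-th coordinate vector is $e_j$, and $\mathcal D_{\rm TV}$ is the total variation distance. We write $a_n\ll b_n$ for $a_n/b_n\to0$, and ``w.p.a.1'' for ``with probability approaching one''.

\section{Methodology}\label{sec.method}

\subsection{Penalized Empirical Likelihood}

The observations $x_1,\ldots,x_n$ are independent and identically distributed. The dimension $p$ is fixed, $\Theta\subset\R^p$ is compact, and $\theta_0$ is an interior point of $\Theta$. The estimating function $g_i(\theta)=g(x_i;\theta)$ has components $g_{i,j}(\theta)$, $j\in[r]$. CTZ work with $r\gg n$, and we assume $r\ge n$. Write
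\[
\bar g(\theta)=\E_n\{g_i(\theta)\},\qquad
\widehat V(\theta)=\E_n\{g_i(\theta)g_i(\theta)^\T\},\qquad
\widehat\Gamma(\theta)=\nabla_\theta\bar g(\theta),\qquad
\alpha_n=(n^{-1}\log r)^{1/2}.
\]

The penalty $P_\nu(t)=\nu\rho(t;\nu)$ is that of Theorem 2 of CTZ. It is convex and increasing on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and normalized by $P_\nu(0)=0$. The slope $\rho'(0^+)\in(0,\infty)$ does not depend on $\nu$, and $\rho''$ is bounded near $0$ uniformly in $\nu$. Put $\tau=\nu\rho'(0^+)$ and
\[
L_n(\lambda;\theta)=\E_n[\log\{1+\lambda^\T g_i(\theta)\}],\qquad
J(\lambda)=\sum_{j=1}^rP_\nu(|\lambda_j|),\qquad
f_n(\lambda;\theta)=L_n(\lambda;\theta)-J(\lambda).
\]
Fix an open interval $\mathcal V\subset(-1,\infty)$ containing $0$, and let $\hat\Lambda_n(\theta)$ be the set of $\lambda\in\R^r$ with $\lambda^\T g_i(\theta)\in\mathcal V$ for all $i$. The PEL criterion and estimator are
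\[
F_n(\theta)=\max_{\lambda\in\hat\Lambda_n(\theta)}f_n(\lambda;\theta)\ge0,\qquad
\hat\theta_n\in\arg\min_{\theta\in\Theta}F_n(\theta).
\]
Let $\hat\lambda(\theta)$ be a maximizer, $\cR(\theta)$ its support, and $\hat\eta(\theta)=\nabla_\lambda L_n\{\hat\lambda(\theta);\theta\}$ its score. Put $\cR_n=\cR(\hat\theta_n)$. Like CTZ, we take the maximum to be attained; for $|\theta-\hat\theta_n|_2>\alpha_n$ it may be read as a supremum.

By concavity, $\lambda\in\hat\Lambda_n(\theta)$ is a maximizer if and only if its score $\eta=\nabla_\lambda L_n(\lambda;\theta)$ is a subgradient of $J$ at $\lambda$, that is,
\begin{equation}\label{eq.kkt}
\eta_j=\nu\rho'(|\lambda_j|;\nu)\sgn(\lambda_j)\ \text{ if }\lambda_j\ne0,
\qquad |\eta_j|\le\tau\ \text{ if }\lambda_j=0.
\end{equation}
In particular, $|\eta_j|\ge\tau$ on the support. Since the logarithm is strictly concave, all maximizers at a given $\theta$ share the values $\lambda^\T g_i(\theta)$. Hence they share the score and the value of $J$.

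\subsection{Bayesian Penalized Empirical Likelihood}

Given a prior density $\pi_0$, the PEL posterior $\Pi_n^\dag$ is the distribution with density
\[
\pi^\dag(\theta\,|\,x_1,\ldots,x_n)\propto\pi_0(\theta)\exp\{-nF_n(\theta)\}\,I(\theta\in\Theta).
\]
Let $V$ be the $\cR_n\times\cR_n$ block of $\widehat V(\hat\theta_n)$, and let $\Gamma$ consist of the rows of $\widehat\Gamma(\hat\theta_n)$ indexed by $\cR_n$. The matrix that CTZ denote by $\widehat{\mathbf H}_{\cR_n}$ is
\[
H=\Gamma^\T V^{-1}\Gamma .
\]

\section{Theoretical Analysis}\label{sec.theory}

\subsection{Properties of the Penalized Empirical Likelihood Estimator}

The first two conditions are Conditions 1 and 2 of CTZ. No constant below depends on $n$.

\begin{condition}\label{c.id}
There is a function $\Delta\ge0$ with $\liminf_{\varepsilon\to0^+}\Delta(\varepsilon)/\varepsilon\ge K_1>0$ such that $|\E\{g_i(\theta)\}|_\infty\ge\Delta(\varepsilon)$ whenever $\theta\in\Theta$ and $|\theta-\theta_0|_\infty>\varepsilon>0$.
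\end{condition}

\begin{condition}\label{c.mom}
{\rm(a)} For some $\gamma>4$,
\[
\max_j\E\Big\{\sup_{\theta\in\Theta}|g_{i,j}(\theta)|^\gamma\Big\}\le K_2
\quad\text{and}\quad
\sup_{\theta\in\Theta}\max_j\E_n\{|g_{i,j}(\theta)|^\gamma\}=\Op(1).
\]
{\rm(b)} The eigenvalues of $V_0=\E\{g_i(\theta_0)g_i(\theta_0)^\T\}$ lie in $(K_3,K_4)$, where $K_3>0$.
{\rm(c)} Each $g_{i,j}$ is twice continuously differentiable, and
\[
\sup_\theta\max_{j,k,l}\E_n\big\{|\partial_{\theta_k}g_{i,j}(\theta)|^2+|\partial_{\theta_k}\partial_{\theta_l}g_{i,j}(\theta)|^2\big\}=\Op(1).
\]
\end{condition}

Part (c) is understood to hold along segments joining points of $\Theta$, which is automatic for convex $\Theta$. CTZ also expand along such segments; see their Section F.3.

\begin{condition}\label{c.sp}
There is a sequence $\ell_n\ge1$ with the following properties.
{\rm(a)} For some $C_*\in(0,1)$ and $c_n\gg\nu$, w.p.a.1 every $\theta\in\Theta$ with $|\theta-\theta_0|_2\le c_n$ has at most $\ell_n$ indices $j$ with $|\bar g_j(\theta)|\ge C_*\tau$.
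{\rm(b)} $F_n(\theta_0)=\Op(\ell_n\alpha_n^2)$.
\end{condition}

Part (a) is the standing assumption by which CTZ introduce $\ell_n$. Part (b) replaces their assumption $\E\{g_i(\theta_0)\}=0$, which implies it by Proposition \ref{pro.zero} below. Our only restriction on the rates is
\begin{equation}\label{eq.rate}
\ell_n\alpha_n\ll\nu\ll\min\{\ell_n^{-1},n^{-1/\gamma}\}.
\end{equation}

\begin{proposition}\label{pro.est}
Under Conditions {\rm\ref{c.id}--\ref{c.sp}} and \eqref{eq.rate}:
{\rm(i)} $|\hat\theta_n-\theta_0|_2=\Op(\nu)$;
{\rm(ii)} w.p.a.1, $|\cR_n|\le\ell_n$ and the eigenvalues of $V$ lie in $[K_3/2,2K_4]$;
{\rm(iii)} $|\hat\lambda(\hat\theta_n)|_1=\Op(\ell_n\alpha_n)$.
\end{proposition}

\begin{proposition}\label{pro.zero}
Suppose that $\E\{g_i(\theta_0)\}=0$, Condition {\rm\ref{c.mom}(a)} holds, and $\alpha_n\ll\nu$. Then w.p.a.1, {\rm(i)} $F_n(\theta_0)=0$ and {\rm(ii)} $\cR_n=\emptyset$.
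\end{proposition}

\subsection{Properties of the Posterior Distribution}

\begin{condition}\label{c.act}
There are constants $\bar c\in(0,1)$ and $K_5>0$ such that w.p.a.1:
{\rm(a)} $|\hat\eta_j(\theta)|\le\bar c\tau$ for all $j\notin\cR(\theta)$ and all $\theta\in\Theta$ with $|\theta-\hat\theta_n|_2\le\alpha_n$;
{\rm(b)} the smallest eigenvalue of $\Gamma^\T\Gamma$ is at least $K_5$.
\end{condition}

\begin{condition}\label{c.prior}
The prior density $\pi_0$ is bounded on $\Theta$, and is continuous and positive at $\theta_0$.
\end{condition}

\begin{theorem}\label{th.bvm}
Under Conditions {\rm\ref{c.id}--\ref{c.prior}} and \eqref{eq.rate},
\[
\mathcal D_{\rm TV}\big\{\Pi_n^\dag,\ \mathcal N(\hat\theta_n,n^{-1}H^{-1})\big\}\to0\quad\text{in probability.}
\]
\end{theorem}

\begin{corollary}\label{cor.mean}
Under the same hypotheses, the mean of $\Pi_n^\dag$ equals $\hat\theta_n+\op(n^{-1/2})$.
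\end{corollary}

These results contain Theorem 2 and Corollary 1 of CTZ. The conclusions are identical, and Conditions \ref{c.id}--\ref{c.sp} were compared with their assumptions above. Condition \ref{c.act}(a) is their Condition 5(a). Condition \ref{c.act}(b) is the first half of their Condition 5(c), at the single point $\hat\theta_n$. Condition \ref{c.prior} follows from their Condition 6. Finally, their restriction (16) includes $\ell_n\alpha_n\ll\nu\ll\ell_n^{-7/2}n^{-1/\gamma}$, which implies \eqref{eq.rate}.

\section{Discussion}\label{sec.dis}

Condition \ref{c.act}(b), and hence Condition 5(c) of CTZ, requires $|\cR_n|\ge p$. By Proposition \ref{pro.zero}(ii), this is incompatible with exact unbiasedness when $\nu\gg\alpha_n$. That proposition does not use Condition \ref{c.mom}(c), so it settles the literal statement of CTZ however that condition is read for nonconvex $\Theta$. It plays no part in the proof of Theorem \ref{th.bvm}.

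In the exactly unbiased case, \eqref{eq.flat} below and Condition \ref{c.mom}(c) show more. Under \eqref{eq.rate}, $F_n$ vanishes w.p.a.1 on the ball of radius $(\nu\alpha_n)^{1/2}\gg n^{-1/2}$ around $\theta_0$, so the posterior is proportional to the prior there. Theorem \ref{th.bvm} describes the situation in which some sample moments stay at the threshold $\tau$, as in Section \ref{s.ex}. Neither it nor the theorem of CTZ covers $\nu=O(\alpha_n)$, the range over which CTZ tune $\nu$ in practice.

\begin{thebibliography}{99}
\small
\bibitem[Brunel(2026)]{Brunel2026} Brunel, V.-E. (2026). Bernstein--von Mises theorem for log-concave posteriors. arXiv:2602.10256.

\bibitem[Chang et al.(2013)]{CTW2013} Chang, J., Tang, C. Y. and Wu, Y. (2013). Marginal empirical likelihood and sure independence feature screening. {\it Ann. Statist.} 41, 2123--2148.

\bibitem[Chang et al.(2018)]{CTW2018} Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. {\it Ann. Statist.} 46, 3185--3216.

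\bibitem[Chang et al.(2025)]{CTZ2025} Chang, J., Tang, C. Y. and Zhu, Y. (2025). Bayesian penalized empirical likelihood and Markov chain Monte Carlo sampling. {\it J. R. Stat. Soc. B} 87, 1127--1149. arXiv:2412.17354.

\bibitem[Chib et al.(2018)]{CSS2018} Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. {\it J. Amer. Statist. Assoc.} 113, 1656--1668.

\bibitem[Lazar(2003)]{Lazar2003} Lazar, N. A. (2003). Bayesian empirical likelihood. {\it Biometrika} 90, 319--326.

\bibitem[Miller(2021)]{Miller2021} Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. {\it J. Mach. Learn. Res.} 22(168), 1--53.

\bibitem[Owen(2001)]{Owen2001} Owen, A. B. (2001). {\it Empirical Likelihood}. Chapman \& Hall/CRC.

\bibitem[Pollard(1984)]{Pollard1984} Pollard, D. (1984). {\it Convergence of Stochastic Processes}. Springer.

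\bibitem[Qin and Lawless(1994)]{QL1994} Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. {\it Ann. Statist.} 22, 300--325.

\bibitem[Shi(2016)]{Shi2016} Shi, Z. (2016). Econometric estimation with high-dimensional moment equalities. {\it J. Econometrics} 195, 104--119.

\bibitem[Sueishi(2024)]{Sueishi2024} Sueishi, N. (2024). Large sample justifications for the Bayesian empirical likelihood. {\it Econometric Theory} 40, 926--956.

\bibitem[Wainwright(2009)]{Wainwright2009} Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory} 55, 2183--2202.

\bibitem[Yang and He(2012)]{YH2012} Yang, Y. and He, X. (2012). Bayesian empirical likelihood for quantile regression. {\it Ann. Statist.} 40, 1102--1131.

\bibitem[Zhong and Ghosh(2016)]{ZG2016} Zhong, X. and Ghosh, M. (2016). Higher-order properties of Bayesian empirical likelihood. {\it Electron. J. Stat.} 10, 3011--3044.
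\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Material}\end{center}

From here on we drop the subscript $n$ from $\ell_n$, $\alpha_n$, $L_n$, $f_n$, $F_n$, $\hat\theta_n$ and $\cR_n$. We write $\hat\lambda=\hat\lambda(\hat\theta)$ and $\hat\eta=\hat\eta(\hat\theta)$. The proof of Theorem \ref{th.bvm} does not use Sections \ref{s.ex} and \ref{s.zero}.

\section{Discussion of the Technical Conditions}\label{s.ex}

We check that the hypotheses of Theorem \ref{th.bvm} can hold together. Take $\Theta=[-1,1]$, $\theta_0=0$, a uniform prior, $r=n^2$, $\ell=\log n$, $\gamma=5$, $\nu=n^{-1/3}$ and $P_\nu(t)=\nu t$. With independent random signs $x_{i,j}$ and $\mu=\nu+3\alpha$, let
\[
g_{i,1}(\theta)=x_{i,1}+\mu+\theta,\qquad
g_{i,2}(\theta)=x_{i,2}+\mu-\theta,\qquad
g_{i,j}(\theta)=x_{i,j}\quad(j\ge3).
\]
Conditions \ref{c.id}, \ref{c.mom}, \ref{c.prior} and \eqref{eq.rate} are immediate. Hoeffding's inequality gives $\max_{j\ge3}|\bar g_j|=\Op(\alpha)$, and hence Condition \ref{c.sp}(a). Write $\theta=\alpha s$ and $\lambda=\alpha(b_1,b_2,0,\ldots,0)^\T$. Uniformly over $\theta\in\Theta$ and $b\in[0,6]^2$,
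\[
\alpha^{-2}f(\lambda;\theta)=b_1(3+s)+b_2(3-s)-\tfrac12\{b_1^2+b_2^2+\theta^2(b_1-b_2)^2\}+\op(1).
\]
For $|s|\le2$, the maximizing $b$ is $(3+s,3-s)+\op(1)$, which is interior to the square. The scores with $j\ge3$ are then uniformly $\Op(\alpha)=\op(\nu)$. By \eqref{eq.kkt}, w.p.a.1 this multiplier is $\hat\lambda(\theta)$, so that $\cR(\theta)=\{1,2\}$ and $\alpha^{-2}F(\theta)=9+s^2+\op(1)$. For $|s|\ge2$, one of $b=(4,2)$ and $b=(2,4)$ gives $\alpha^{-2}F(\theta)\ge10+\op(1)$. Hence $\hat\theta=\op(\alpha)$, and Conditions \ref{c.sp}(b) and \ref{c.act} hold with $\Gamma=(1,-1)^\T$.

\section{Proof of Proposition \ref{pro.est}}\label{s.est}

The only probabilistic tool is a standard maximal inequality, proved in Section \ref{s.lem}.

\begin{lemma}\label{l.max}
For each $n$, let $y_1,\ldots,y_n$ be independent and identically distributed in $\R^m$, where $m=m_n\ge2$. If $\max_j\E(y_{i,j}^2)\le K$ and $\max_j\E_n(y_{i,j}^2)=\Op(1)$, then $|\E_n(y_i)-\E(y_i)|_\infty=\Op\{(n^{-1}\log m)^{1/2}\}$.
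\end{lemma}

Let $\mathcal G\subset\Theta$ be an $n^{-1/2}$-net with $O(n^{p/2})$ points. Since $r\ge n$ and $\gamma>4$, Lemma \ref{l.max} gives
\begin{equation}\label{eq.lln}
\max_{\theta\in\mathcal G}|\bar g(\theta)-\E\{g_i(\theta)\}|_\infty+|\widehat V(\theta_0)-V_0|_\infty=\Op(\alpha).
\end{equation}
Fix $\epsilon>0$. For large $n$, there is an event of probability at least $1-\epsilon$ on which the $\Op$ bounds in \eqref{eq.lln} and in the assumed conditions hold with a fixed constant, and the assumed w.p.a.1 statements hold. Here and in Section \ref{s.exp} we argue deterministically on this event, for large $n$. This suffices because $\epsilon$ is arbitrary. Generic constants $C$ and the symbols $O$ and $o$ may depend on $\epsilon$, but are uniform in the sample and in all other variables.

By Condition \ref{c.mom} and the Cauchy--Schwarz inequality, the entries of $\bar g$ are $C$-Lipschitz on $\Theta$. Likewise, the entries of $\widehat V$ and $\widehat\Gamma$ are bounded by $C$ and $C$-Lipschitz near $\theta_0$. Moreover, $|g_{i,j}(\theta)|\le Cn^{1/\gamma}\ll\nu^{-1}$, so
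\begin{equation}\label{eq.small}
|\lambda|_1\le\nu\quad\Longrightarrow\quad
\max_i|\lambda^\T g_i(\theta)|\le\tfrac12\ \text{ and }\ \lambda\in\hat\Lambda_n(\theta)\ \text{ for all }\theta\in\Theta.
\end{equation}
As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, it follows that
\begin{equation}\label{eq.coord}
L(te_j;\theta)\ge t\bar g_j(\theta)-Ct^2\qquad(|t|\le\nu,\ j\in[r],\ \theta\in\Theta).
\end{equation}
We will repeatedly use $F(\hat\theta)\le F(\theta_0)\le C\ell\alpha^2\ll\nu^2$.

\medskip\noindent{\it Part} (i).
Condition \ref{c.id} and the boundedness of $\Theta$ give $|\E\{g_i(\theta)\}|_\infty\ge c_0|\theta-\theta_0|_2$ on $\Theta$, for a constant $c_0>0$. Passing to the nearest point of $\mathcal G$, we get $|\bar g(\theta)|_\infty\ge c_0|\theta-\theta_0|_2-C\alpha$. Now use \eqref{eq.coord} with $t=\pm\nu$, together with $P_\nu(\nu)\le C\nu^2$:
\begin{equation}\label{eq.far}
F(\theta)\ge c_0\nu|\theta-\theta_0|_2-C\nu^2\qquad(\theta\in\Theta).
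\end{equation}
At $\theta=\hat\theta$, this yields $|\hat\theta-\theta_0|_2\le C\nu$.

\medskip\noindent{\it Part} (ii).
Since $\hat\eta$ is a subgradient of $J$ at $\hat\lambda$ and $J(0)=0$, we have $J(\hat\lambda)\le\hat\lambda^\T\hat\eta$. Since it is also the gradient at $\hat\lambda$ of the concave function $L(\cdot\,;\hat\theta)$,
\begin{equation}\label{eq.dual}
C\ell\alpha^2\ge F(\hat\theta)\ge L(\hat\lambda;\hat\theta)-\hat\lambda^\T\hat\eta\ge L(\lambda;\hat\theta)-\lambda^\T\hat\eta
\qquad\text{for all }\lambda\in\hat\Lambda_n(\hat\theta).
\end{equation}
Taking $\lambda=\pm\ell^{1/2}\alpha e_j$ and using \eqref{eq.coord}, we find $|\bar g(\hat\theta)-\hat\eta|_\infty\le C\ell^{1/2}\alpha\ll\nu$. Each $j\in\cR$ has $|\hat\eta_j|\ge\tau$, and therefore $|\bar g_j(\hat\theta)|\ge C_*\tau$. So $|\cR|\le\ell$ by Condition \ref{c.sp}(a). By \eqref{eq.lln} and part (i), $V$ differs from the corresponding block of $V_0$ by $O(\nu)$ in each entry, and hence by $O(\ell\nu)=o(1)$ in operator norm. This gives the eigenvalue bounds.

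\medskip\noindent{\it Part} (iii).
Assume $\hat\lambda\ne0$. The third member of \eqref{eq.dual} equals $\E_n[\psi\{\hat\lambda^\T g_i(\hat\theta)\}]$, where $\psi(z)=\log(1+z)-z/(1+z)$. As $\psi'(z)=z/(1+z)^2$, we have $\psi(z)\ge\psi(sz)$ for $s\in[0,1]$, and $\psi(z)\ge z^2/5$ for $|z|\le1/2$. With $s=\min(1,\nu/|\hat\lambda|_1)$, \eqref{eq.small} and part (ii) give
\[
C\ell\alpha^2\ge\frac15|s\hat\lambda_{\cR}|_V^2\ge\frac{K_3}{10\ell}\min(|\hat\lambda|_1,\nu)^2.
\]
Since $\ell\alpha\ll\nu$, this forces $|\hat\lambda|_1\le C\ell\alpha$.\hfill$\Box$

\section{Proof of Proposition \ref{pro.zero}}\label{s.zero}

From $\log(1+z)\le z$ and $J(\lambda)\ge\tau|\lambda|_1$ we get
\begin{equation}\label{eq.flat}
f(\lambda;\theta)\le\{|\bar g(\theta)|_\infty-\tau\}|\lambda|_1.
\end{equation}
By Lemma \ref{l.max}, $|\bar g(\theta_0)|_\infty=\Op(\alpha)$, which is less than $\tau$ w.p.a.1. Then $F(\theta_0)=0$, so $F(\hat\theta)=0$ and $\lambda=0$ is a maximizer at $\hat\theta$. All maximizers share the value of $J$, so $J(\hat\lambda)=0$ and $\hat\lambda=0$.\hfill$\Box$

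\section{Proofs of Theorem \ref{th.bvm} and Corollary \ref{cor.mean}}

Put $c_1=\{K_5/(2K_4)\}^{1/2}$ and $\delta=c_1\alpha$. By Proposition \ref{pro.est}(ii) and Condition \ref{c.act}(b), w.p.a.1 we have $|h|_H\ge c_1|h|_2$ for all $h\in\R^p$. In particular, $|h|_H\le\delta$ implies $|h|_2\le\alpha$ and $\hat\theta+h\in\Theta$. Define
\[
\aleph(h)=F(\hat\theta+h)-F(\hat\theta)\ge0.
\]
The next result is proved in Section \ref{s.exp}.

\begin{proposition}\label{pro.exp}
Under Conditions {\rm\ref{c.id}--\ref{c.act}} and \eqref{eq.rate}:

{\rm(i)} $\aleph(h)=\{1/2+\op(1)\}|h|_H^2$ uniformly over $|h|_H\le\delta$;

{\rm(ii)} w.p.a.1, $\aleph(h)\ge\delta|h|_H/3$ whenever $|h|_H>\delta$ and $\hat\theta+h\in\Theta$.
\end{proposition}

Write $\theta=\hat\theta+h$ and $t=n^{1/2}H^{1/2}h$, so that $|t|_2=n^{1/2}|h|_H$. The posterior density of $t$ is proportional to
\[
q_n(t)=\frac{\pi_0(\hat\theta+h)}{\pi_0(\theta_0)}\exp\{-n\aleph(h)\}\,I(\hat\theta+h\in\Theta).
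\]
Let $q(t)=\exp(-|t|_2^2/2)$, and note that $n^{1/2}\delta=c_1(\log r)^{1/2}\to\infty$. By Propositions \ref{pro.est}(i) and \ref{pro.exp}(i) and Condition \ref{c.prior}, $\sup_{|t|_2\le T}|q_n(t)-q(t)|=\op(1)$ for each fixed $T$. By both parts of Proposition \ref{pro.exp}, w.p.a.1 we have $q_n(t)\le C\exp(-|t|_2/3)$ for all $|t|_2\ge1$, where $C$ depends only on the prior. Splitting the integral at $|t|_2=T$ and letting $T\to\infty$, we obtain
\[
\int_{\R^p}(1+|t|_2)\,|q_n(t)-q(t)|\,{\rm d}t=\op(1).
\]
Thus $\int q_n\to(2\pi)^{p/2}$, and the posterior law of $t$ tends to $\mathcal N(0,I_p)$ in total variation, both in probability. Invertible affine maps preserve total variation distance, so Theorem \ref{th.bvm} follows. The same display shows that the posterior mean of $t$ is $\op(1)$. Since $|h|_2\le c_1^{-1}n^{-1/2}|t|_2$, Corollary \ref{cor.mean} follows too.\hfill$\Box$

\section{Proof of Proposition \ref{pro.exp}}\label{s.exp}

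We continue on the event of Section \ref{s.est}. Vectors $u\in\R^{\cR}$ are extended by zeros to $\R^r$. Proposition \ref{pro.est}(ii) and $|\Gamma|_\infty\le C$ give
\begin{equation}\label{eq.norms}
|u|_1\le C\ell^{1/2}|u|_V,\qquad
c_1|h|_2\le|h|_H=|V^{-1}\Gamma h|_V\le C\ell^{1/2}|h|_2,\qquad
|u^\T\Gamma h|\le|u|_V|h|_H.
\end{equation}
By \eqref{eq.far} and $|\hat\theta-\theta_0|_2\le C\nu$, there is a constant $A$ such that
\begin{equation}\label{eq.far2}
\aleph(h)\ge c_0\nu|h|_2/2\qquad\text{if }|h|_2>A\nu\text{ and }\hat\theta+h\in\Theta.
\end{equation}

\subsection{The expansion at the saddle point}

Let $\lambda=\hat\lambda+u$ and $\theta=\hat\theta+h$, with $|u|_V\le3\delta$ and $|h|_2\le A\nu$. On this convex set, $\theta$ is interior to $\Theta$ and $|\lambda|_1\le C\ell\alpha\le\nu$, so \eqref{eq.small} applies. With $g_i=g_i(\theta)$, $G_i=\nabla_\theta g_i(\theta)$ and $w_i=(1+\lambda^\T g_i)^{-1}$,
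\begin{align*}
\nabla^2_{\lambda\lambda}L&=-\E_n(w_i^2g_ig_i^\T)=-\widehat V(\hat\theta)+O(\nu),\\
\nabla^2_{\lambda\theta}L&=\E_n(w_iG_i-w_i^2g_i\lambda^\T G_i)=\widehat\Gamma(\hat\theta)+O(\nu),\\
\nabla^2_{\theta\theta}L&=\E_n\Big(w_i\sum_j\lambda_j\nabla_\theta^2g_{i,j}-w_i^2G_i^\T\lambda\lambda^\T G_i\Big)=O(\ell\alpha),
\end{align*}
where the errors are entrywise. Indeed, $w_i\le2$ and $|w_i-1|\le2|\lambda^\T g_i|$. So by Condition \ref{c.mom} and the Cauchy--Schwarz inequality, replacing $\lambda$ by $0$ changes each entry by $O(|\lambda|_1)$. Replacing $\theta$ by $\hat\theta$ then changes the first two blocks by $O(\nu)$.

Put $a=\nabla_\theta L(\hat\lambda;\hat\theta)$ and $D(u)=J(\hat\lambda+u)-J(\hat\lambda)-\hat\eta^\T u\ge0$. Taylor's theorem gives, entrywise,
\begin{equation}\label{eq.score}
\nabla_\lambda L(\hat\lambda+u;\hat\theta+h)-\hat\eta=\widehat\Gamma(\hat\theta)h-\widehat V(\hat\theta)u+O\{\nu(|u|_1+|h|_2)\}.
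\end{equation}
With \eqref{eq.norms} and $\ell\nu\to0$, it also gives
\begin{equation}\label{eq.value}
\begin{split}
f(\hat\lambda+u;\hat\theta+h)-F(\hat\theta)={}&a^\T h+u^\T\Gamma h-\tfrac12|u|_V^2-D(u)\\
&+o(|u|_V^2+|u|_V|h|_H)+O(\ell\alpha|h|_2^2).
\end{split}
\end{equation}

\subsection{Proof of part (i)}

Let $0<|h|_H\le\delta$ and $\theta=\hat\theta+h$. Let $u=u(h)$ maximize $f(\hat\lambda+u;\theta)$ over the ball $|u|_V\le3|h|_H$ in $\R^{\cR}$. On the boundary of this ball, \eqref{eq.value} shows that the objective minus its value at $u=0$ is at most $\{3-9/2+o(1)\}|h|_H^2<0$. So $u$ is interior, and the score $\eta=\nabla_\lambda L(\hat\lambda+u;\theta)$ satisfies \eqref{eq.kkt} for $j\in\cR$. By \eqref{eq.score},
\begin{equation}\label{eq.close}
|\eta-\hat\eta|_\infty\le C(|u|_1+|h|_2)\le C\ell^{1/2}\alpha\ll\nu.
\end{equation}

For $j\notin\cR$, \eqref{eq.close} and Condition \ref{c.act}(a) at $\hat\theta$ give $|\eta_j|<\tau$. Hence \eqref{eq.kkt} holds for every $j$, and $\hat\lambda+u$ is a global maximizer at $\theta$. Any other maximizer has the same values $\lambda^\T g_i(\theta)$ and the same score, so it vanishes outside $\cR$. It therefore equals $\hat\lambda+u$, because the $\cR\times\cR$ block of $\widehat V(\theta)$ is within $O(\ell\alpha)$ of $V$ in operator norm and so is nonsingular. Thus $\hat\lambda(\theta)=\hat\lambda+u$.

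For $j\in\cR$, \eqref{eq.close} and $|\hat\eta_j|\ge\tau$ show that $|\eta_j|>\bar c\tau$ and $\sgn(\eta_j)=\sgn(\hat\eta_j)$. Condition \ref{c.act}(a) at $\theta$ then forces $\hat\lambda_j+u_j\ne0$, and by \eqref{eq.kkt} this number has the sign of $\hat\lambda_j$. Since $\rho''$ is bounded near $0$, \eqref{eq.kkt} gives $|\eta_j-\hat\eta_j|\le C\nu|u_j|$.

Insert this bound in the rows of \eqref{eq.score} indexed by $\cR$. The result is $|\Gamma h-Vu|_2\le C\ell\nu|h|_H$. Also, convexity of $J$ gives $D(u)\le(\eta-\hat\eta)^\T u\le C\nu|u|_2^2$. In summary,
\begin{equation}\label{eq.u}
|u(h)-V^{-1}\Gamma h|_V=o(|h|_H),\qquad D\{u(h)\}=o(|h|_H^2).
\end{equation}
Now \eqref{eq.value} becomes $\aleph(h)=a^\T h+\{1/2+o(1)\}|h|_H^2$. Since $\aleph\ge0$, letting $h\to0$ for fixed $n$ shows that $a=0$. This proves part (i).

\subsection{Proof of part (ii)}

Let $|h|_H>\delta$. If $|h|_2>A\nu$, then \eqref{eq.far2} and \eqref{eq.norms} give $\aleph(h)\ge C^{-1}\nu\ell^{-1/2}|h|_H\ge\delta|h|_H$.

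If $|h|_2\le A\nu$, freeze the multiplier by taking $u=u(\delta h/|h|_H)$. By \eqref{eq.u} and \eqref{eq.norms},
\[
u^\T\Gamma h=\{1+o(1)\}\delta|h|_H,\qquad |u|_V=\{1+o(1)\}\delta,\qquad D(u)=o(\delta^2).
\]
Moreover, $\ell\alpha|h|_2^2\le C\ell\nu\,\delta|h|_H=o(\delta|h|_H)$. So \eqref{eq.value}, with $a=0$, yields
\[
\aleph(h)\ge f(\hat\lambda+u;\hat\theta+h)-F(\hat\theta)=\{1+o(1)\}\delta|h|_H-\tfrac12\delta^2\ge\tfrac13\delta|h|_H .
\]
This proves part (ii).\hfill$\Box$

\section{Proof of Lemma \ref{l.max}}\label{s.lem}

We use the standard symmetrization argument \citep[Section II.3]{Pollard1984}. Let $(y_i')$ be an independent copy of $(y_i)$, let $(\sigma_i)$ be independent random signs, and let $z>0$ satisfy $nz^2\ge8K$. By Chebyshev's inequality, any given coordinate of $\E_n(y_i')-\E(y_i)$ is at most $z/2$ in absolute value with probability at least $1/2$. Therefore
\[
\P\{|\E_n(y_i)-\E(y_i)|_\infty>z\}\le2\,\P\{|\E_n(y_i-y_i')|_\infty>z/2\}\le4\,\P\{|\E_n(\sigma_iy_i)|_\infty>z/4\}.
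\]
Apply Hoeffding's inequality conditionally on $(y_i)$. For any $M>0$, the last expression is at most
\[
4\,\P\Big\{\max_j\E_n(y_{i,j}^2)>M\Big\}+8m\exp\{-nz^2/(32M)\}.
\]
Take $z=B(n^{-1}\log m)^{1/2}$, and choose first $M$ and then $B$ large.\hfill$\Box$

\end{document}
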